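\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}

\title{Sampling mirror-symmetric images below the Nyquist rate---the exact limit for a square grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how coarse a square grid may be if its samples are to determine every band-limited image with a given axis of reflectional symmetry. Let the spectrum lie in a disc of radius $R$, in cycles per pixel. Without symmetry the condition is $R\le 1/2$, and an axis parallel or diagonal to the grid does not change it. For every other angle $\beta$ the condition is $R\le R^*(\beta)$, where $R^*(\beta)$ is computed explicitly from at most three steps of a continued fraction algorithm. We have $0.541<R^*(\beta)<1/\sqrt2$, and $R^*(\beta)$ tends to $1/\sqrt2$ as the axis approaches a direction of the grid. Thus a slight misalignment saves almost half of the pixels, while exact alignment saves none. The same number is the critical bandwidth for sampling on the union of two mutually rotated square lattices. Below the threshold we obtain the sharp stability constants and the exact mean variance of the reconstruction. For a point spread function with two unknown orthogonal axes and anisotropy at low frequencies, we show that it can be estimated at the parametric rate from a single undersampled image.
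\end{abstract}

\noindent\emph{Key words and phrases.} Image analysis, reflection symmetry, aliasing, band-limited functions, unions of lattices, renormalization, point spread function.

\section{Introduction}

Symmetry makes an image redundant, and the redundancy can be used in its reconstruction. Bissantz, Holzmann and Pawlak (2010) estimate the axis of reflectional symmetry of an image from noisy values on a square grid. They apply their method to the point spread function (PSF) of a confocal microscope, find axes close to those of the grid, and reduce the noise by averaging the image with its mirror images.

Unless the reflection preserves the grid, however, the mirror image of a grid point is in general a new point. Symmetry then supplies additional sampling positions. Since a PSF is band-limited to a disc, it is natural to ask by how much bilateral symmetry relaxes the Nyquist condition, and how the gain depends on the angle between the axis and the grid.

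In this paper we answer this question for every angle. Let $R$ be the cutoff frequency multiplied by the pixel width. We find a number $R^*(\beta)$ such that the samples determine all images symmetric about the axis at angle $\beta$ if and only if $R\le R^*(\beta)$. If $\omega>0$ is the distance from $\beta$ to the nearest multiple of $\pi/4$, then
\[
\frac{1}{\sqrt{2(1+\sin2\omega)}}\le R^*(\beta)<\frac1{\sqrt2},
\]
whereas the threshold is $1/2$ for $\omega=0$. The function $R^*$ has further discontinuities, for instance at slope $1/6$. We also quantify the amplification of noise that accompanies the gain, and we treat unknown axes.

The problem is one of sampling on the union of the grid and its mirror image. For a single lattice the answer is classical; see Petersen and Middleton (1962) and Agrell and Cs\'ebfalvi (2018). At one sample per unit area, the square lattice allows $R\le1/2$, and the best lattice, the hexagonal one, allows $R\le(2\sqrt3)^{-1/2}\approx0.537$. Sampling theorems for unions of lattices were given by Walnut (1996), Behmard and Faridani (2002), Behmard, Faridani and Walnut (2006) and Unnikrishnan and Prelee (2014). These provide reconstruction when the spectrum satisfies a compatibility condition with the lattices. Weber (2004) characterized the unions for which sampling is a multiple of an isometry, which here requires $R\le1/2$. In the other direction, the density condition of Landau (1967) excludes stable recovery from two grids if $R>(2/\pi)^{1/2}\approx0.798$. We are not aware of a previous determination of the threshold for a disc and two rotated square lattices. In imaging, undersampling is commonly overcome by combining several displaced frames; cf.\ Lauer (1999) and Vandewalle, S\"usstrunk and Vetterli (2006).

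Three ideas that we use come from earlier work. The alternating chains of Section 2 are the ``bolts'' of approximation theory [Diliberto and Straus (1951), Marshall and O'Farrell (1983)]. We analyze them by renormalization, and the resulting map on the parameter is the one found by Schwartz (2012) for his octagonal polygon exchange transformations, although we do not use his theorems. Finally, registration by means of the alias-free low frequencies is taken from Vandewalle, S\"usstrunk and Vetterli (2006). The main new step is to carry the constraint of lying in a disc through the renormalization. It turns out to be described by two quadratic functions at every level, and only four levels can matter.

Section 2 describes aliasing for symmetric images. Section 3 states the sampling theorem, and Section 4 evaluates the threshold in examples. Section 5 deals with noise and unknown axes, and Section 6 concludes. All proofs are in the Appendix.

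\section{Band-limited images and aliasing}

\subsection{The sampling operator}

We take the pixel width as the unit of length, so that the grid is $\Lambda=\Z^2$. Let $D_R$ be the open disc of radius $R$ about the origin. Let $\B_R$ be the space of real continuous $f\in L_2(\mathbb R^2)$ whose Fourier transform $\tilde f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\,dx$ vanishes outside $D_R$. We write $\tau_\beta$ for the reflection in the line through the origin with direction $(\cos\beta,\sin\beta)$, acting on points and on functions, and put
\[
\B_{R,\beta}=\{f\in\B_R:\tau_\beta f=f\},\qquad \Lambda'=\tau_\beta\Lambda .
\]
The sampling operator $S\colon\B_R\to\ell_2(\Z^2)$ is $Sf=(f(n))_{n\in\Z^2}$. By Poisson summation, $S^*Sf$ has Fourier transform $\sum_{k\in\Lambda}\tilde f(\xi+k)$ on $D_R$. For
\[
M=\tfrac12(S^*S+\tau_\beta S^*S\tau_\beta)
\]
we have
\begin{equation}\label{eq:M}
\|Sf\|^2=\langle Mf,f\rangle,\qquad f\in\B_{R,\beta}.
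\end{equation}
Throughout,
\[
\omega=\operatorname{dist}(\beta,\tfrac\pi4\Z)\in[0,\pi/8],\qquad c=\cos\omega,\qquad s=\sin\omega .
\]
If $\omega=0$, then $\Lambda'=\Lambda$. We assume $\omega>0$ unless stated otherwise. The two lattices then have no unit vector in common.

\subsection{Chains of aliased frequencies}

A \emph{chain} is a finite or infinite sequence $\xi_0,\xi_1,\dots$ whose increments are unit vectors taken alternately from $\Lambda$ and $\Lambda'$. Points may be repeated. Let $L=L(R,\beta)$ be the supremum of the number of terms of a chain in $D_R$.

Suppose that $R\le1/\sqrt2$. Then a coset of $\Lambda$ or $\Lambda'$ meets $D_R$ in at most two points, and two such points are at distance one. Join them by an edge. Each frequency lies on at most one edge of either kind. The components of this \emph{aliasing graph} are therefore paths or cycles of even length, and a chain moves along a component without turning back. In particular, all components are finite paths if and only if $D_R$ contains no infinite chain. We write $\ell(\xi)$ for the number of points in the component of $\xi$.

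\begin{lemma}\label{lem:paths}
Let $R\le1/\sqrt2$. If $D_R$ contains no infinite chain, then $\langle Mf,f\rangle>0$ for all $f\ne0$ in $\B_R$. If $L<\infty$, then
\begin{equation}\label{eq:frame}
\Bigl(1-\cos\frac{\pi}{L+1}\Bigr)\|f\|^2\le\langle Mf,f\rangle\le\Bigl(1+\cos\frac{\pi}{L+1}\Bigr)\|f\|^2,\qquad f\in\B_R,
\end{equation}
and both bounds are attained by nonzero elements of $\B_{R,\beta}$.
\end{lemma}

\begin{lemma}\label{lem:cycles}
If $R\le1/\sqrt2$ and the aliasing graph has a cycle, then there are distinct nonnegative $f_+,f_-\in\B_{R,\beta}\cap\B_{R,\beta+\pi/2}$ with $Sf_+=Sf_-$.
\end{lemma}

Thus we have to find the radius at which infinite chains first appear, and to show that cycles appear at the same radius.

\section{The critical bandwidth}

\subsection{A continued fraction algorithm}

Start at level $0$ with $(a_0,b_0,\alpha_0,\gamma_0)=(c,s,c,-s)$. The algorithm stops at level $j$ if $a_j<b_j$ or if $a_j/b_j$ is an odd integer. Otherwise let $m_j$ be the largest odd integer below $a_j/b_j$, and set
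\begin{equation}\label{eq:rec}
\begin{aligned}
b_{j+1}&=a_j-m_jb_j,&\qquad \alpha_{j+1}&=\alpha_j+\gamma_j+a_{j+1},\\
a_{j+1}&=2b_j-b_{j+1},& \gamma_{j+1}&=\alpha_j-\gamma_j-a_j-b_j .
\end{aligned}
\end{equation}
All $a_j$ and $b_j$ are positive. In terms of $x_j=b_j/(a_j+b_j)$, the step is $x_{j+1}=1/(2x_j)\bmod1$, which is the map of Schwartz (2012) on $(0,1/2)$. For each level that is reached, put
\begin{align*}
F_j(x,y)&=(\alpha_j-x)^2+(\gamma_j+y)^2,\\
G_j(x,y)&=(\alpha_j-a_j+x)^2+(\gamma_j+b_j+y)^2,\\
\Phi_j(x,y)&=\max\{F_j(x,y),F_j(y,x),G_j(x,y),G_j(y,x)\}.
\end{align*}
Let $H_j$ consist of the multiples $kb_j$, $k=1,2,\dots$, with $2kb_j\le a_j+b_j$, together with $a_j/2$ if $a_j/b_j$ is an odd integer. Define $R^*=R^*(\beta)>0$ by the finite minimum
\begin{equation}\label{eq:Rstar}
R^*(\beta)^2=\min_{j\le3}\ \min_{h\in H_j}\ 2^{-j}\Phi_j(h,h),
\end{equation}
where $j$ runs over the levels that are reached.

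\subsection{The sampling theorem}

\begin{theorem}\label{th:main}
Let $\beta\notin\frac\pi4\Z$.
\begin{enumerate}
\item[(i)] If $R\le R^*(\beta)$, every $f\in\B_{R,\beta}$ is determined by its values on $\Z^2$.
\item[(ii)] If $R<R^*(\beta)$, then $L<\infty$ and
\[
\Bigl(1-\cos\frac{\pi}{L+1}\Bigr)\|f\|^2\le\sum_{n\in\Z^2}f(n)^2\le\Bigl(1+\cos\frac{\pi}{L+1}\Bigr)\|f\|^2,\qquad f\in\B_{R,\beta}.
\]
Both constants are best possible.
\item[(iii)] If $R>R^*(\beta)$, two distinct nonnegative images in $\B_{R,\beta}$ agree on $\Z^2$. They can be chosen symmetric about the orthogonal axis as well.
\end{enumerate}
\end{theorem}

The next result describes the size of the threshold and of the stability constant.

\begin{theorem}\label{th:size}
Let $\beta\notin\frac\pi4\Z$ and $R_-=\{2(1+\sin2\omega)\}^{-1/2}$.
\begin{enumerate}
\item[(i)] We have $R_-\le R^*(\beta)<1/\sqrt2$. In particular, $R^*(\beta)\to1/\sqrt2$ as $\omega\to0$. The smallest value of $R^*$ is $(1-1/\sqrt2)^{1/2}\approx0.5412$, attained for $\omega=\pi/8$.
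\item[(ii)] If $\tan\omega<1/6$, then
\begin{equation}\label{eq:small}
R^*(\beta)^2=\min_{k=1,2,\dots}\max\{2k^2s^2,\ (c-ks)^2+(k-1)^2s^2\}.
\end{equation}
\item[(iii)] If $1/2<R\le R_-$, then $|L-s^{-1}\sqrt{4R^2-c^2}|<2$.
\end{enumerate}
\end{theorem}

\begin{rem}
For $\omega=0$ the threshold is $1/2$. Sufficiency is the classical sampling theorem. For $R>1/2$ the proof of Lemma \ref{lem:cycles} applies to the two points $\pm(1/2,0)$. Part (iii) of Theorem \ref{th:size} explains how the threshold can jump at $\omega=0$. For fixed $R\in(1/2,1/\sqrt2)$ and $\omega\to0$, recovery is eventually possible, but the lower constant in Theorem \ref{th:main} is asymptotic to $\pi^2\omega^2/\{2(4R^2-1)\}$.
\end{rem}

\begin{rem}
Lemma \ref{lem:paths} concerns all of $\B_R$, and $\Lambda'$ is $\Lambda$ rotated by $2\beta$. Hence the proof also shows that two frames of an \emph{arbitrary} image in $\B_R$, rotated against each other by $2\beta$ about a grid point, determine it if and only if $R\le R^*(\beta)$.
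\end{rem}

\section{Values of the threshold}

The simplest cycle corresponds to $j=0$ and $h=s$. In coordinates in which the two lattices are $\Z^2$ rotated by $\pm\omega$, it is a star with vertices $(\pm s,\pm s)$, $(\pm(c-s),0)$ and $(0,\pm(c-s))$. It gives the function
\[
2\cos(2\pi sx)\cos(2\pi sy)-\cos\{2\pi(c-s)x\}-\cos\{2\pi(c-s)y\},
\]
which vanishes on both lattices. This cycle is optimal for $\omega=\pi/8$. Table 1 lists further values of (\ref{eq:Rstar}).

\begin{table}[ht]
\centering
\caption{The threshold, and the level at which the minimum in (\ref{eq:Rstar}) is attained}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccccccc}
\hline
$\cot\omega$&$1+\sqrt2$&$3$&$7/2$&$15/4$&$4$&$5$&$6$&$10$\\
\hline
$(R^*)^2$&$1-\frac1{\sqrt2}$&$\frac25$&$\frac{97}{212}$&$\frac{461}{964}$&$\frac{29}{68}$&$\frac5{13}$&$\frac{65}{148}$&$\frac{45}{101}$\\
$R^*$&0.541&0.632&0.676&0.692&0.653&0.620&0.663&0.667\\
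Level&0&0&1&3&1&0&1&0\\
\hline
\end{tabular}
\end{table}

At $\cot\omega=6$ the right-hand side of (\ref{eq:small}) equals $68/148$, while $(R^*)^2=65/148$. So the range in Theorem \ref{th:size}(ii) cannot be extended to its endpoint, and $R^*$ is discontinuous there. Level $3$ cannot be omitted from (\ref{eq:Rstar}). Indeed, for $\cot\omega=15/4$ the quadruples $(a_j,b_j,\alpha_j,\gamma_j)/s$ are
\[
(\tfrac{15}4,1,\tfrac{15}4,-1),\qquad(\tfrac54,\tfrac34,4,0),\qquad(1,\tfrac12,5,2),\qquad(\tfrac12,\tfrac12,\tfrac{15}2,\tfrac32),
\]
and the minima at the four levels are $484$, $464$, $468$ and $461$ times $s^2/64$.

\section{Calibrating an undersampled PSF}

We now observe
\[
Z_n=f(n)+\sigma\epsilon_n,\qquad n\in\Z^2,
\]
with independent standard normal $\epsilon_n$. For $R>R^*(\beta)$, Theorem \ref{th:main}(iii) excludes consistent estimation of $f$ as $\sigma\to0$, even if the axis is known.

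\subsection{Known axis}

Let $K_x\in\B_R$ be the reproducing kernel, so that $f(x)=\langle f,K_x\rangle$, and let $\Pi=(I+\tau_\beta)/2$. If $L<\infty$, define
\[
\hat f_\beta(x)=\sum_nk_{\beta,x}(n)Z_n,\qquad k_{\beta,x}=S\Pi M^{-1}K_x .
\]
Applying $M^{-1}$ amounts to solving one tridiagonal system on each path of the aliasing graph.

\begin{theorem}\label{th:var}
Let $R<R^*(\beta)$. Among linear estimates of $f(x)$ with square summable weights that are unbiased on $\B_{R,\beta}$, the estimate $\hat f_\beta(x)$ has the smallest variance. This variance is at most $\sigma^2\pi R^2/\{1-\cos(\pi/(L+1))\}$, and
\[
\lim_{\rho\to\infty}\frac1{\pi\rho^2}\int_{D_\rho}\operatorname{Var}\hat f_\beta(x)\,dx=\frac{\sigma^2}6\int_{D_R}\{\ell(\xi)+2\}\,d\xi .
\]
\end{theorem}

For $R\le1/2$ we have $\ell\equiv1$, and the limit is $\sigma^2\pi R^2/2$. This is the familiar halving of the variance by one reflection. Beyond the Nyquist limit, the contribution of a path with $\ell$ points is multiplied by $(\ell+2)/3$.

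\subsection{Unknown axes}

Let $1/2\le R<1/\sqrt2$. The frequencies in $D_{1-R}$ are not aliased. Fix a bounded real radial weight $w$ vanishing outside $D_{1-R}$, and let $\theta$ denote the polar angle.

\begin{assum}\label{as}
The image $f\in\B_R$ is invariant under $\tau_\beta$ and $\tau_{\beta+\pi/2}$, its angular derivative $\partial_\theta f$ is in $L_2$, and $A=\int\tilde f(\xi)w(\xi)e^{2i\theta(\xi)}\,d\xi\ne0$.
\end{assum}

Put
\[
\psi(n)=\int w(\xi)e^{2i\theta(\xi)}e^{-2\pi in\cdot\xi}\,d\xi,\qquad \hat\beta=\frac12\arg\sum_n\psi(n)Z_n .
\]
We estimate $f$ by $\hat f_{\hat\beta}$, which we set to zero if $\hat\beta\in\frac\pi4\Z$ or $L(R,\hat\beta)=\infty$.

\begin{theorem}\label{th:unknown}
Suppose that Assumption \ref{as} holds, $\beta\notin\frac\pi4\Z$ and $1/2\le R<R^*(\beta)$. Then, as $\sigma\to0$, we have $\hat\beta-\beta=O_P(\sigma)$ modulo $\pi/2$, and
\[
\hat f_{\hat\beta}(x)-f(x)=O_P(\sigma)\qquad\text{for every }x\in\mathbb R^2 .
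\]
\end{theorem}

As an illustration, take the angle $1.54$ estimated by Bissantz, Holzmann and Pawlak (2010). Here $\omega\approx0.031$, the minimum in (\ref{eq:small}) is attained at $k=15$, and $R^*\approx0.689$. The critical pixel width exceeds the Nyquist width by about $38\%$. Their confidence interval contains $\pi/2$, so we do not claim this gain for their instrument. At so small an angle the amplification of noise is also substantial: for $R=0.6$ the longest paths have more than $20$ points.

\section{Conclusions}

A mirror axis that is neither parallel nor diagonal to a square grid always relaxes the Nyquist condition. The admissible pixel width grows by a factor between $1.082$ and $\sqrt2$, which in every case is more than is gained without symmetry by changing to a hexagonal grid. The largest factors occur for nearly aligned axes, at a cost in variance given by Theorem \ref{th:var}. Our model has point samples on an infinite grid, a known center at a grid point and homoscedastic noise. Finite fields of view, Poisson counts and mirror planes in three dimensions are not covered.

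\appendix
\section{Proofs}

\subsection{Proofs of Lemmas \ref{lem:paths} and \ref{lem:cycles}}

Let $\Gamma=\{\pm I,\pm\tau_\beta\}$. Translations and elements of $\Gamma$ map chains to chains. Given finitely many distinct points $\xi_i$, an arbitrarily small common translation makes all the points $g\xi_i$, $g\in\Gamma$, distinct. Indeed, a coincidence with $g\ne g'$ confines the translation to a line or a point. We call this \emph{general position}.

\begin{proof}[Proof of Lemma \ref{lem:paths}]
The Fourier transform of $Mf$ at $\xi$ is $\tilde f(\xi)$ plus half the sum of $\tilde f$ over the neighbors of $\xi$. Classify the paths by their sequence of increments, read from the lexicographically smaller end. There are countably many classes. The paths of one class fill disjoint translates $W+v_1,\dots,W+v_\ell$ of a Borel set $W$. On $L_2(W;\mathbb C^\ell)$ the operator $M$ acts as the $\ell\times\ell$ matrix $M_\ell$ with $1$ on the diagonal and $1/2$ next to it. Its eigenvalues are $1+\cos(k\pi/(\ell+1))>0$, $k=1,\dots,\ell$. This proves positivity and (\ref{eq:frame}).

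For sharpness take a path $\xi_1,\dots,\xi_L$ in general position, a real eigenvector $u$ of $M_L$, and a real radial bump $\varphi$ with small support. Put $\tilde f(\xi)=\sum_{g\in\Gamma}\sum_iu_i\varphi(\xi-g\xi_i)$. Then $f\in\B_{R,\beta}$. Every small translate of $(g\xi_i)_i$ is a chain of $L$ points in $D_R$, and hence a whole component. So $f$ is an eigenfunction of $M$ with the eigenvalue of $u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cycles}]
Take a cycle $\xi_1,\dots,\xi_{2N}$ in $D_R$ in general position, and put
\[
p(x)=\sum_{g\in\Gamma}\sum_{k=1}^{2N}(-1)^ke^{2\pi ix\cdot g\xi_k}.
\]
This function is real, nonzero and $\Gamma$-invariant. It vanishes on $\Z^2$, where terms joined by a $\Lambda$-edge cancel. Let $u\ne0$ be a real radial Schwartz function with spectrum in a sufficiently small disc. Then $f_\pm=(8N\pm p)u^2$ have the required properties.
\end{proof}

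\subsection{Chains and orbits}

At level $j$ define maps of the plane by
\[
U_j(P,V)=(a_j-P,\,V-b_j),\qquad J(P,V)=(-V,P),
\]
and, for $n\ge1$,
\[
T_{j,n}(x,y)=JU_j^n(x,y)=
\begin{cases}(nb_j-y,\ x),&n\text{ even},\\ (nb_j-y,\ a_j-x),&n\text{ odd}.\end{cases}
\]
An \emph{orbit of level $j$} is an infinite sequence with $z_{i+1}=T_{j,n_i}z_i$ for some $n_i\ge1$. For $h\in H_j$ the point $(h,h)$ is fixed by $T_{j,n}$ with $n=2h/b_j$, so it forms a constant orbit. Given $R$, put
\[
C_j=\{(x,y):\ x,y>0,\ x+y<a_j+b_j,\ \Phi_j(x,y)<2^jR^2\}.
\]
This set is convex and invariant under exchange of the coordinates.

\begin{lemma}\label{lem:code}
(i) If $R\le1/\sqrt2$ and $D_R$ contains an infinite chain, then $C_0$ contains an orbit of level $0$.

(ii) Let $(w_n)$ be a periodic sequence with $w_{n+1}\in\{U_0w_n,JU_0w_n\}$. Then there is an infinite chain with finitely many distinct points and $|\xi_n|=|w_n|$.
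\end{lemma}

\begin{proof}
Choose orthonormal coordinates in which the two lattices are $\Z^2$ rotated by $\pm\omega$. Their unit vectors are $(\pm c,\pm s)$ and $(\pm s,\pm c)$. The symmetry group of the square $[-1,1]^2$ acts simply transitively on these eight vectors, and its reflections exchange the lattices.

Given a chain in $D_R$ with increments $v_n=\xi_{n+1}-\xi_n$, let $g_n$ be the group element with $g_nv_n=(-c,-s)$, and put $w_n=g_n\xi_n$. Since $|v_n+v_{n+1}|<\sqrt2$, we have $v_n\cdot v_{n+1}<0$. This leaves two possibilities:
\begin{equation}\label{eq:two}
\begin{array}{llll}
\text{(zigzag)}& g_nv_{n+1}=(c,-s),& g_{n+1}g_n^{-1}(x,y)=(-x,y),& w_{n+1}=U_0w_n;\\[2pt]
\text{(turn)}& g_nv_{n+1}=(s,c),& g_{n+1}g_n^{-1}(x,y)=(-y,-x),& w_{n+1}=JU_0w_n.
\end{array}
\end{equation}
As $U_0$ lowers the second coordinate by $s$, an infinite chain has infinitely many turns. The points $w_{n+1}$ produced by the turns form an orbit of level $0$. If $w_{n+1}=(x,y)$ is such a point, then $w_n=(c-y,s-x)$ and
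\[
|w_n|^2=F_0(y,x),\qquad|w_{n+1}|^2=G_0(x,y)=G_0(y,x),\qquad|w_{n+2}|^2=F_0(x,y).
\]
Hence $\Phi_0(x,y)<R^2$. From $|c-x|,|c-y|<R<c$ we get $x,y>0$, and $x+y<\sqrt2R<c+s$. This proves (i).

For (ii), put $g_0=I$, define $g_{n+1}$ by (\ref{eq:two}), and set $\xi_n=g_n^{-1}w_n$. The increments are $g_n^{-1}(-c,-s)$. They alternate between the lattices because $g_{n+1}g_n^{-1}$ is a reflection.
\end{proof}

\subsection{Passing between levels}

Induction in (\ref{eq:rec}), using $b_{j+1}\le a_j-b_j$, gives
\begin{equation}\label{eq:inv}
\alpha_j\ge a_j,\qquad\alpha_j-\gamma_j\ge a_j+b_j,\qquad\gamma_0=-b_0,\qquad\gamma_j\ge0\quad(j\ge1).
\end{equation}
Indeed, $\alpha_{j+1}-a_{j+1}=\alpha_j+\gamma_j\ge a_j-b_j>0$, and $\alpha_{j+1}-\gamma_{j+1}=2\gamma_j+a_j+b_j+a_{j+1}\ge b_{j+1}+a_{j+1}$.

Suppose that level $j+1$ is reached. Put $e_j=(m_j+1)b_j/2$, which belongs to $H_j$, and
\[
\iota_j(P,V)=\Bigl(e_j-\frac{P-V}2,\ e_j-\frac{P+V}2\Bigr).
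\]
Thus $\iota_j(P,V)=(x,y)$ means $P=2e_j-x-y$ and $V=x-y$. Substitution shows that
\begin{equation}\label{eq:conj}
T_{j,m_j}\,\iota_j=\iota_j\,U_{j+1},\qquad T_{j,m_j+1}\,\iota_j=\iota_j\,J .
\end{equation}
From $2(u^2+v^2)=(u+v)^2+(u-v)^2$ and $2e_j=a_j+b_j-b_{j+1}$ we obtain
\[
2G_j(\iota_j(P,V))=F_{j+1}(P,V),\qquad2F_j(\iota_j(P,V))=G_{j+1}(-V,P).
\]
Exchanging $x$ and $y$ changes the sign of $V$. In view of (\ref{eq:inv}), it follows that
\begin{equation}\label{eq:Psi}
\Psi_{j+1}(P,V):=2\Phi_j(\iota_j(P,V))=\max\{F_{j+1}(P,|V|),\ G_{j+1}(|V|,P)\}.
\end{equation}
This function is nondecreasing in $|V|$, and
\begin{equation}\label{eq:PhiPsi}
\Phi_{j+1}(x,y)=\max\{\Psi_{j+1}(x,y),\Psi_{j+1}(y,x)\},\qquad x,y\ge0 .
\end{equation}

The next lemma shows that every candidate in (\ref{eq:Rstar}) is realized by a chain.

\begin{lemma}\label{lem:lift}
Let $h\in H_j$ and $r^2=2^{-j}\Phi_j(h,h)$. Then the closed disc of radius $r$ contains an infinite chain with finitely many distinct points.
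\end{lemma}

\begin{proof}
Let
\[
\Omega_i=\{(x,y):\ x,y\ge0,\ x+y\le a_i+b_i,\ |x-y|\le2b_i,\ \Phi_i(x,y)\le2^ir^2\}.
\]
The point $(h,h)$ is a periodic orbit in $\Omega_j$. We show that a periodic orbit of level $i$ in $\Omega_i$ yields one of level $i-1$ in $\Omega_{i-1}$ if $i\ge1$, and the required chain if $i=0$. We omit the index $i$.

Expand each step $z\mapsto z'=T_nz$ into $z,Uz,\dots,U^nz$, followed by $z'=JU^nz$. If $z=(x,y)$ and $z'=(x',y')$, then $U^nz=(y',-x')$. Say that $(P,V)$ is \emph{covered} by $(P,V')$ if $|V|\le V'$. If the second coordinate of $U^kz$ is nonnegative, then $U^kz$ is covered by
\begin{equation}\label{eq:cover}
(x,y),\qquad\text{or by}\quad(a-x,\,y-b)\ \text{ with }y\ge b,
\end{equation}
according as $k$ is even or odd. If it is negative, the same holds with $(y',x')$ in place of $(x,y)$ and $n-k$ in place of $k$. So every point of the expanded sequence is covered by a point (\ref{eq:cover}) with $(x,y)\in\Omega$.

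For $i=0$ the squared norms of the points (\ref{eq:cover}) are $G_0(x,y)$ and $F_0(x,y)$, and Lemma \ref{lem:code}(ii) gives the chain.

For $i\ge1$ we claim that the points (\ref{eq:cover}), and hence all points they cover, satisfy
\begin{equation}\label{eq:cond}
P\ge-b,\qquad P+|V|\le a+b,\qquad|V|\le a+b,\qquad\Psi(P,V)\le2^ir^2 .
\end{equation}
The first three conditions follow from the linear constraints defining $\Omega$. The last follows from (\ref{eq:PhiPsi}) for the first point. For the second point it follows from (\ref{eq:Psi}), because $F(a-x,y-b)\le G(x,y)$ and, by (\ref{eq:inv}),
\[
F(x,y)-G(y-b,a-x)=2(a+b-x-y)(\alpha-\gamma-a-b)\ge0 .
\]
Now $a+b=2b_{i-1}\le2e_{i-1}$ and $2e_{i-1}+b=a_{i-1}+b_{i-1}$. Therefore (\ref{eq:cond}) implies $\iota_{i-1}(P,V)\in\Omega_{i-1}$. By (\ref{eq:conj}), the image of the expanded sequence under $\iota_{i-1}$ is a periodic orbit of level $i-1$.
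\end{proof}

In the opposite direction, an orbit can be passed to the next level as long as no candidate is available.

\begin{lemma}\label{lem:desc}
Suppose that $C_j$ contains an orbit of level $j$ but no point $(h,h)$ with $h\in H_j$. Then level $j+1$ is reached, and
\begin{enumerate}
\item[(i)] all $(x,y)\in C_j$ satisfy $x,y>e_j-b_j$ and $x+y<2e_j$;
\item[(ii)] $C_j$ contains $(a_j/2,m_jb_j/2)$ and a point of the form $(x,e_j)$;
\item[(iii)] $C_{j+1}$ contains an orbit of level $j+1$;
\item[(iv)] $b_{j+1}\le b_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $j$. With $(x,y)$, the set $C$ contains the diagonal point with coordinates $(x+y)/2$. The coordinates of its diagonal points form an interval that contains no positive multiple of $b$. So there is an integer $k\ge0$ with $2kb<x+y<(2k+2)b$ on $C$.

If $x\ge y\ge b$, then (\ref{eq:inv}) gives $F(y,y)\le F(y,x)$ and $G(y,y)\le G(x,y)$. In this case $(x,y)\in C$ implies $(y,y)\in C$. Hence $\min(x,y)$ is never a positive multiple of $b$ on $C$. Since $C$ is connected and lies in the positive quadrant,
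\begin{equation}\label{eq:tri}
x,y>kb,\qquad x+y<(2k+2)b\qquad\text{on }C .
\end{equation}

Consider a step $z=(x,y)\mapsto z'=T_nz$ of the orbit. Let $V=x-y$, and let $V'$ be the same difference for $z'$. Both $y$ and $nb-y$ lie in $(kb,(k+2)b)$, so $n\in\{2k+1,2k+2,2k+3\}$.
\begin{itemize}
\item If $n=2k+2$, then (\ref{eq:tri}) for $z'$ and $z$ gives $V<0<V'$. Thus an even step increases $V$ and is followed by an odd step.
\item If $n$ is odd, then $V'=V+nb-a$. Adding the four coordinates of $z$ and $z'$ gives $nb+a<(4k+4)b$.
\end{itemize}
If $a<(2k+1)b$, every step increases $V$, and infinitely many do so by at least $(2k+1)b-a$. This is impossible in a bounded set. Hence $a\ge(2k+1)b$. It follows that all odd steps have $n=2k+1$, and that $a<(2k+3)b$.

The set $C$ contains the midpoint of $z$ and the point obtained from $z'$ by exchanging its coordinates. For an odd step this is $(a/2,(2k+1)b/2)$, and for an even step it is $(x,(k+1)b)$. The first point excludes $a=(2k+1)b$, since then $a/2\in H$. So level $j+1$ is reached, $m=2k+1$, and (\ref{eq:tri}) is (i). Every odd step lowers $V$ by $b_{j+1}$, so there are infinitely many even steps. This proves (ii).

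Apply $\iota_j^{-1}$ to the orbit. By (\ref{eq:conj}), odd steps become $U_{j+1}$ and even steps become $J$. The points produced by the steps $J$ therefore form an orbit of level $j+1$. Let $(x,y)$ be such a point; its predecessor is $(y,-x)$. By (i) and (\ref{eq:Psi}), both satisfy
\[
P>0,\qquad P+|V|<2b=a_{j+1}+b_{j+1},\qquad\Psi_{j+1}(P,V)<2^{j+1}R^2 .
\]
Together with (\ref{eq:PhiPsi}), this gives $(x,y)\in C_{j+1}$ and proves (iii).

Finally, if $b_{j+1}>b_j$, then $a_{j+1}<b_{j+1}$ and $H_{j+1}$ is empty. The part already proved, applied at level $j+1$, would show that level $j+2$ is reached. This contradicts the stopping rule.
\end{proof}

\subsection{Proofs of Theorems \ref{th:main} and \ref{th:size}}

The recursion (\ref{eq:rec}) is homogeneous. When we say that we \emph{rescale}, we divide all lengths, including $R$, by $s$. Then $b_0=1$ and $a_0=t=\cot\omega\ge1+\sqrt2$. If the levels are reached, we have in these units
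\begin{equation}\label{eq:low}
\alpha_1=m_0+1,\qquad\gamma_1=0,\qquad\alpha_2=m_0+1+a_2,\qquad\gamma_2=m_0-1 .
\end{equation}

\begin{lemma}\label{lem:upper}
We have $R^*<1/\sqrt2$.
\end{lemma}

\begin{proof}
Rescale. We need $j\le3$ and $h\in H_j$ with $2^{1-j}\Phi_j(h,h)<1+t^2$. For $j=0$ and $h=k$ this means $4k^2<1+t^2$ and $(t+1-2k)^2<2t$. These conditions hold with $k=1$ for $t\le3.7$, with $k=2$ for $3.88\le t\le4.5$, and with $k=\lfloor t/2\rfloor$ for $t\ge4.5$.

For $t=3+\delta$ with $0.7\le\delta\le0.88$ we have $(a_1,b_1)=(2-\delta,\delta)$ and $(a_2,b_2)=(4\delta-2,2-2\delta)$. We use the following candidates.
\[
\begin{array}{ccccc}
\delta&j&h&2^{1-j}F_j(h,h)&2^{1-j}G_j(h,h)\\ \hline
{}[0.70,0.75]&1&b_1&2\delta^2-8\delta+16&8\delta^2+8\delta+4\\
{}[0.75,0.85]&2&b_2&20\delta^2-8\delta+8&10\delta^2-36\delta+36\\
{}[0.85,0.88]&2&2b_2&40\delta^2-40\delta+20&26\delta^2-80\delta+64
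\end{array}
\]
Each entry minus $1+t^2$ is convex in $\delta$, so it suffices to check the endpoints. There the larger entry equals $13.52$ and $14.5$ in the first row, $14.625$ and $15.65$ in the second, and $14.9$ and $15.776$ in the third. The values of $1+t^2$ at the four endpoints are $14.69$, $15.0625$, $15.8225$ and $16.0544$.
\end{proof}

\begin{lemma}\label{lem:none}
If $R\le R^*$, then $D_R$ contains no infinite chain.
\end{lemma}

\begin{proof}
Suppose that it does. By Lemmas \ref{lem:upper} and \ref{lem:code}, the set $C_0$ contains an orbit. By (\ref{eq:Rstar}), Lemma \ref{lem:desc} applies successively for $j=0,1,2,3$. Rescale, so that $b_4\le b_3\le b_2\le b_1\le1$.

\emph{Step 1: $m_0\ge3$.} If $m_0=1$, then by Lemma \ref{lem:desc}(i) the set $C_0$ contains a point $(h,h)$ with $0<h<1$. Since $(t-1)^2\ge2$, we get $\Phi_0(1,1)=(t-1)^2<F_0(h,h)<R^2$. This contradicts $1\in H_0$.

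\emph{Step 2: a bound at level $2$.} Put $h=e_2-b_2$, $p=\alpha_2-h$ and $q=\gamma_2+h$. From (\ref{eq:low}) and $a_2=2h+b_2+b_3$ we obtain
\begin{equation}\label{eq:pq}
q\ge2,\qquad p-q=2+b_2+b_3 .
\end{equation}
We have $\Phi_2(h,h)\ge4R^2$. For $h>0$ this holds because $h\in H_2$, and for $h=0$ because $\Phi_2(0,0)=2\Phi_1(e_1,e_1)$ by (\ref{eq:PhiPsi}). On the other hand, $C_2$ contains a point $(h',h')$ with $h'>h$, so $G_2(h,h)\le G_2(h',h')<4R^2$. Therefore
\[
p^2+q^2=F_2(h,h)\ge4R^2 .
\]

\emph{Step 3: a point supplied by level $3$.} Write $e=e_3$. Since $2e+b_4=a_3+b_3=2b_2$ and $b_4\le b_3\le e$, we have $e\ge2b_2/3$. By Lemma \ref{lem:desc}(ii), the set $C_3$ contains a point $(x,e)$. Then $\eta=b_2-(x+e)/2>0$ and $\iota_2(x,e)=(h+\eta+e,\,h+\eta)$. By (\ref{eq:Psi}), (\ref{eq:PhiPsi}) and Step 2, the value of $\Phi_2$ at this point is less than $p^2+q^2$. We evaluate $F_2(h+\eta,h+\eta+e)$ and $G_2(h+\eta+e,h+\eta)$, using $e\ge b_3$ in the latter, and obtain
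\[
(p-\eta)^2+(q+\eta+e)^2<p^2+q^2,\qquad(p-b_2+\eta)^2+(q+b_2+\eta)^2<p^2+q^2 .
\]
Expanding and dropping the terms in $\eta^2$ and $e^2$ gives
\[
qe<\eta(p-q-e),\qquad\eta(p+q)<b_2(p-q-b_2).
\]
By (\ref{eq:pq}), we have $p-q-e\le3$, so the first inequality yields $\eta>4b_2/9$. The second yields $\eta<b_2(2+b_3)/(6+b_3)\le3b_2/7$. Since $3/7<4/9$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (i) follows from (\ref{eq:M}) and Lemmas \ref{lem:paths}, \ref{lem:upper} and \ref{lem:none}.

Let $R<R^*$. If $D_R$ contained arbitrarily long chains, a diagonal argument would give an infinite chain in its closure, and hence in $D_{R^*}$. So $L<\infty$, and (ii) follows from Lemma \ref{lem:paths}.

For (iii) we may assume $R^*<R\le1/\sqrt2$. By Lemma \ref{lem:lift}, the disc $D_R$ contains an infinite chain with finitely many distinct points. Its component is a cycle, and Lemma \ref{lem:cycles} applies.
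\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
(i) The upper bound is Lemma \ref{lem:upper}. At a turn in (\ref{eq:two}), three consecutive points form an isosceles triangle with unit legs and apex angle $\pi/2-2\omega$. This triangle is acute, so the smallest closed disc containing it is its circumdisc, which has radius $R_-$. The closed disc of radius $R^*$ contains an infinite chain, and hence a turn. Thus $R^*\ge R_-$. The function $R_-$ decreases in $\omega$, and for $\omega=\pi/8$ we have $R_-^2=1-1/\sqrt2=\Phi_0(s,s)$.

(ii) Rescale, so that $t>6$. If $m\le t$ is odd and $k=(m-1)/2$, expansion gives
\[
G_0(t/2,m/2)+3F_0(m/2,t/2)-4F_0(k,k)=(1+t-m)(m-7).
\]
Also $G_0(k,k)\le G_0(t/2,m/2)$. Hence
\begin{equation}\label{eq:seven}
k\in H_0\quad\text{and}\quad\Phi_0(k,k)\le\Phi_0(t/2,m/2)\qquad\text{if }m\ge7 .
\end{equation}
Suppose that the minimum in (\ref{eq:Rstar}) is not attained at level $0$. For $R$ slightly larger than $R^*$, Lemmas \ref{lem:lift} and \ref{lem:code} show that Lemma \ref{lem:desc} applies with $j=0$. Its part (iv) gives $m_0\ge t-1>5$, so $m_0\ge7$. Its part (ii) and (\ref{eq:seven}) then give a candidate of level $0$ with value below $R^2$, a contradiction.

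If $t$ is an odd integer, (\ref{eq:seven}) with $m=t$ shows that the candidate $t/2$ can be dropped. In the original units, the remaining candidates are the terms of (\ref{eq:small}) with $2ks\le c+s$. All other terms exceed $1/2$ and do not affect the minimum.

(iii) For $R\le R_-$ the open disc contains no turn, so all its chains are zigzags. The ends of a zigzag with an even number $n$ of points are at squared distance $c^2+(n-1)^2s^2$, and its other points are closer than the ends to their midpoint. So such a zigzag can be placed in $D_R$ if and only if $n-1<s^{-1}\sqrt{4R^2-c^2}$. If $n$ is the largest such even number, then $L\in\{n,n+1\}$, and the claim follows.
\end{proof}

\subsection{Proofs of Theorems \ref{th:var} and \ref{th:unknown}}

\begin{proof}[Proof of Theorem \ref{th:var}]
The operators $M$ and $\Pi$ commute, and $\Pi S^*S\Pi=M\Pi$. Hence $\langle Sf,k_{\beta,x}\rangle=f(x)$ for $f\in\B_{R,\beta}$. Any other unbiased weights differ from $k_{\beta,x}$ by a vector orthogonal to $S\B_{R,\beta}$. This space contains $k_{\beta,x}$, so the variance is minimal. It equals
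\[
\sigma^2\|k_{\beta,x}\|^2=\sigma^2\langle M^{-1}\Pi K_x,K_x\rangle,
\]
and the upper bound follows from (\ref{eq:frame}) and $\|K_x\|^2=\pi R^2$. So far we have used only $R\le1/\sqrt2$ and $L<\infty$.

Let $\mu(\xi,\zeta)$ denote the entries of $M_\ell^{-1}$, with $\zeta$ in the component of $\xi$. Then
\[
\langle M^{-1}\Pi K_x,K_x\rangle=\frac12\int_{D_R}\sum_\zeta\mu(\xi,\zeta)\bigl\{e^{2\pi ix\cdot(\xi-\zeta)}+e^{2\pi ix\cdot(\xi-\tau_\beta\zeta)}\bigr\}\,d\xi .
\]
The differences $\zeta-\xi$ lie in a finite set, so $\xi=\tau_\beta\zeta$ occurs only on finitely many lines. By dominated convergence, the mean over $x$ tends to $\frac12\int\mu(\xi,\xi)\,d\xi$. The diagonal entries of $M_\ell^{-1}$ are $2k(\ell+1-k)/(\ell+1)$, $k=1,\dots,\ell$, and their average is $(\ell+2)/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unknown}]
We have $\psi\in\ell_2$. Since $D_{1-R}$ is free of aliasing, Parseval's formula gives $\sum_n\psi(n)f(n)=A$. The function $\tilde f$ is real and symmetric about the axis, so $e^{-2i\beta}A$ is real. After exchanging the two axes if necessary, it is positive. As $\sum_n\psi(n)Z_n=A+O_P(\sigma)$, we obtain $\hat\beta-\beta=O_P(\sigma)$ modulo $\pi$.

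Fix $R'\in(R,R^*(\beta))$ and put $L'=L(R',\beta)<\infty$. For $\beta'$ close to $\beta$ we have $L(R,\beta')\le L'$. Indeed, a chain of $L'+1$ terms for $\beta'$ in $D_R$ would become a chain for $\beta$ in $D_{R'}$ after a small change of its increments. By the previous proof, $k_{\beta',x}$ is therefore defined and bounded in norm for $\beta'$ in a neighborhood of $\beta$. It is continuous there, because $\tau_{\beta'}$ is strongly continuous. The estimate $\hat\beta$ lies in this neighborhood with probability tending to one, and we argue on that event.

Write $k=k_{\hat\beta,x}$, and let $g\in\B_{R,\hat\beta}$ be $f$ rotated by $\hat\beta-\beta$. Then $\langle Sg,k\rangle=g(x)$, so
\[
\hat f_{\hat\beta}(x)-f(x)=\langle S(f-g),k\rangle-\langle f-g,K_x\rangle+\sigma\sum_nk(n)\epsilon_n .
\]
The first two terms are $O_P(\sigma)$, since $\|f-g\|\le|\hat\beta-\beta|\,\|\partial_\theta f\|$. For the third, write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'\in\ell_2$ is the Gaussian component of $\epsilon$ in the span of $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$. Then $\hat\beta$ is a function of $\epsilon'$, and $\epsilon''$ is independent of $\epsilon'$. We have $|\langle k,\epsilon'\rangle|\le\|k\|\,\|\epsilon'\|=O_P(1)$. Given $\epsilon'$, the series $\sum_nk(n)\epsilon''_n$ converges in mean square to a centered normal variable with variance at most $\|k\|^2$. So the third term is $O_P(\sigma)$ as well.
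\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Agrell, E. and Cs\'ebfalvi, B. (2018). Multidimensional sampling of isotropically bandlimited signals. \emph{IEEE Signal Process. Lett.} \textbf{25} 383--387.

Behmard, H. and Faridani, A. (2002). Sampling of bandlimited functions on unions of shifted lattices. \emph{J. Fourier Anal. Appl.} \textbf{8} 43--58.

Behmard, H., Faridani, A. and Walnut, D. (2006). Construction of sampling theorems for unions of shifted lattices. \emph{Sampl. Theory Signal Image Process.} \textbf{5} 297--319.

Bissantz, N., Holzmann, H. and Pawlak, M. (2010). Improving PSF calibration in confocal microscopic imaging---estimating and exploiting bilateral symmetry. \emph{Ann. Appl. Statist.} \textbf{4} 1871--1891.

Diliberto, S. P. and Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. \emph{Pacific J. Math.} \textbf{1} 195--210.

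Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} \textbf{117} 37--52.

Lauer, T. R. (1999). Combining undersampled dithered images. \emph{Publ. Astron. Soc. Pac.} \textbf{111} 227--237.

Marshall, D. E. and O'Farrell, A. G. (1983). Approximation by a sum of two algebras. The lightning bolt principle. \emph{J. Funct. Anal.} \textbf{52} 353--368.

Petersen, D. P. and Middleton, D. (1962). Sampling and reconstruction of wave-number-limited functions in $N$-dimensional Euclidean spaces. \emph{Inform. Control} \textbf{5} 279--323.

Schwartz, R. E. (2012). The octagonal PET I: Renormalization and hyperbolic symmetry. arXiv:1209.2390.

Unnikrishnan, J. and Prelee, M. (2014). Sampling 2-D signals on a union of lattices that intersect on a lattice. In \emph{Proc. IEEE Int. Conf. Acoustics, Speech and Signal Processing}.

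Vandewalle, P., S\"usstrunk, S. and Vetterli, M. (2006). A frequency domain approach to registration of aliased images with application to super-resolution. \emph{EURASIP J. Appl. Signal Process.} Article ID 71459.

Walnut, D. (1996). Nonperiodic sampling of bandlimited functions on unions of rectangular lattices. \emph{J. Fourier Anal. Appl.} \textbf{2} 435--452.

Weber, E. (2004). The geometry of sampling on unions of lattices. \emph{Proc. Amer. Math. Soc.} \textbf{132} 3661--3670.

\endgroup
\end{document}
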